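# Testing Stationary Symmetric Stable Hypotheses: Polynomial Error Exponents Are Multiples of One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fahs, Abou-Faycal and Issa showed that testing Gaussian white noise against the isotropic Cauchy law has Bayesian error of order $\sqrt{\ln n/n}$. We find all polynomial rates that occur when the alternative is an arbitrary stationary symmetric $\alpha$-stable process, $0<\alpha<2$. Either the Bayesian error is asymptotic to a constant times $(\ln n/n)^{k/2}$ for an integer $k\ge1$, or it decays faster than every power of $n$. The same dichotomy holds at a fixed false alarm level, with rate $n^{-k/2}$. Every $k$ occurs, and $k=1$ holds exactly for the isotropic processes. Ergodic alternatives always have superpolynomial decay, and we construct ergodic examples for which that decay is arbitrarily slow.

## I. Introduction

When two fixed laws are tested from independent samples, the error of the best detector falls exponentially with the sample size $n$. Dependence can destroy this behavior. Fahs, Abou-Faycal and Issa [1] gave a natural example, Gaussian white noise against the isotropic Cauchy law. Its Bayesian error is of order $\sqrt{\ln n/n}$, and its miss probability at a fixed false alarm level is of order $n^{-1/2}$. They attribute the unusual behavior of the errors to dependence, and suggest that the exponent is still governed by the relative entropy. Their sequel [2] proves this under a concentration condition on the log-likelihood ratio and applies it to stationary Gaussian pairs.

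The isotropic Cauchy laws are the marginals of one stationary symmetric $\alpha$-stable (S$\alpha$S) process. Such processes form a large class, which includes moving averages, harmonizable processes, and many processes with long memory [5]–[7]. We ask how far the phenomenon of [1] extends within this class. Two difficulties arise:

1. There is in general no formula for the likelihood ratio.
2. No rate of mixing, or of convergence in the ergodic theorem, is available.

Nevertheless, against white noise the polynomial rates can be classified completely.

- A polynomially small error is always asymptotic to a constant times $(\ln n/n)^{k/2}$, with $k$ an integer. The rate of [1] is the slowest possible, and it is isolated: every non-isotropic stationary S$\alpha$S alternative has error $O(\ln n/n)$.
- Every ergodic alternative has superpolynomially small error, and no better rate holds for all of them.

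For a prior on a regular $k$-dimensional family, rates of this form go back to Rubin and Sethuraman [3] and Clarke and Barron [4]. Our last step is a Laplace approximation of that kind. The new part is the converse: a polynomial lower bound on the error, even along a subsequence, forces the process to be a mixture over a finite-dimensional family of Gaussian processes. The proof uses the decoupling method of Birch [8] and Costello, Tao and Vu [9]. The principle that poorly anticoncentrated polynomials must have low-dimensional structure appears in Kane [10]. The stationary representation obtained in Lemma 3 is of the type studied by Samorodnitsky [6].

Section II sets up the problem, Section III states the results, Section IV proves them, and Section V concludes. The appendices treat the relative entropy, examples, and a small-ball estimate.

*Notations.* We write $f\sim g$ if $f/g\to1$. A sequence is *negligible* if it is $O(n^{-A})$ for every $A$. For $x\in\mathbb R^n$, $|x|$ is the Euclidean norm and $\|x\|_q=(n^{-1}\sum_t|x_t|^q)^{1/q}$. The operator, Frobenius and trace norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. Positive constants $C,c'$ do not depend on $n$ and may change from line to line. The unit ball of $\mathbb R^k$ has volume $\mathrm{vol}_k$, and $\chi_k^2(\varepsilon)$ is the upper $\varepsilon$-quantile of the chi-square law with $k$ degrees of freedom.

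## II. Problem Formulation

Fix $0<\alpha<2$ and a real stationary S$\alpha$S process $X=(X_t)_{t\in\mathbb Z}$. The case $\alpha=1$ is the Cauchy case. We observe $n$ values and decide between

$$
\begin{cases}
H_G:&\text{the values are IID }\mathcal N(0,\sigma^2),\\
H_S:&\text{the values are distributed as }X^n=(X_1,\dots,X_n).
\end{cases}
$$

After scaling, $\sigma=1$. Denote the two laws by $G_n$ and $P_n$. For priors $\pi_G,\pi_S>0$ and a level $0<\varepsilon<1$, the optimal errors are

$$
P_e(n)=\inf_A\{\pi_GG_n(A^c)+\pi_SP_n(A)\},\qquad
\beta_n(\varepsilon)=\inf_{G_n(A^c)\le\varepsilon}P_n(A).
$$

We call $X$ *isotropic* if it has the law of $(\sqrt A\,g_t)$, where $A$ is positive $\alpha/2$-stable and the $g_t$ are IID standard normal, independent of $A$. For $\alpha=1$ this is the alternative of [1].

## III. Main Results

**Theorem 1.** *Let $X$ be a stationary S$\alpha$S process, $0<\alpha<2$. Exactly one of the following holds.*

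- ***Case 1.*** *There are an integer $k\ge1$ and a constant $c>0$ such that, for all priors and all $\varepsilon$,*
$$
P_e(n)\sim\pi_S\,c\left(\frac{k\ln n}{n}\right)^{k/2},\qquad
\beta_n(\varepsilon)\sim c\left(\frac{\chi_k^2(\varepsilon)}{n}\right)^{k/2}.\tag{1}
$$
- ***Case 2.*** *For all priors and all $\varepsilon$, both $P_e(n)$ and $\beta_n(\varepsilon)$ are negligible.*

*Case 1 holds with $k=1$ if and only if $X$ is isotropic. Every $k\ge1$ occurs for every $\alpha$. Every ergodic $X$ is in Case 2.*

In Case 1, $X$ is a mixture of Gaussian processes whose means and covariances depend linearly on a parameter in $\mathbb R^k$. The constant is

$$
c=\mathrm{vol}_k\,p(\theta_0)/\sqrt{\det J}.\tag{2}
$$

Here $p$ is the mixing density, $\theta_0$ is the parameter of white noise, and $J$ is the Fisher information rate at $\theta_0$.

The conclusion of Case 2 cannot be strengthened, even for ergodic processes.

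**Theorem 2.** *For every $0<\alpha<2$ and every sequence $w_n\to\infty$, there is an ergodic stationary S$\alpha$S process such that, for all priors and all $\varepsilon$,*
$$
P_e(n)\ge n^{-w_n}\quad\text{and}\quad\beta_n(\varepsilon)\ge n^{-w_n}
$$
*for all sufficiently large $n$.*

Theorem 1 also confirms the suggestion of [1] about relative entropy throughout the logarithmic regime of this class.

**Corollary 1.** *Under the assumptions of Theorem 1, $D(G_n\|P_n)/\ln n$ tends to $k/2$ in Case 1 and to $\infty$ in Case 2. In particular, if $D(G_n\|P_n)=O(\ln n)$ along a subsequence, then $-\ln\beta_n(\varepsilon)\sim D(G_n\|P_n)$ along the whole sequence.*

Stationarity is essential. Appendix B shows that without it every exponent between $1/2$ and $1$ occurs.

## IV. Technical Proofs

### A. Preliminaries

The case $X=0$ is trivial, so assume $X\ne0$.

**Overlap.** For finite measures put $\rho(\mu,\mu')=\inf_A\{\mu(A^c)+\mu'(A)\}$, the total mass of $\mu\wedge\mu'$. It is subadditive in $\mu'$ and is at most the affinity $\int\sqrt{d\mu\,d\mu'}$. It does not decrease when the same Markov kernel is applied to both measures. Write $\rho_n=\rho(G_n,P_n)$. If $\rho_n$ is negligible, Case 2 holds.

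**Series representation.** Let $\Gamma_j$ be the arrival times of a unit Poisson process and let $g_j$ be IID standard normal. Let $W^{(j)}$ be IID copies of a random vector $W$ with $E|W|^\alpha<\infty$, the three sequences being independent. The LePage series

$$
\sum_{j\ge1}\Gamma_j^{-1/\alpha}g_jW^{(j)}\tag{3}
$$

converges almost surely. Its characteristic function is $\exp(-c_\alpha E|\theta\cdot W|^\alpha)$, with $c_\alpha>0$ [7].

Call $W$ a *spectral vector* of $X^n$ if (3) has law $P_n$. Spectral vectors exist, and mixtures of spectral vectors are spectral. The symmetric spectral measure on the sphere is unique [7], so

$$
\mu_n(d)=E\|W\|_d^\alpha
$$

does not depend on the choice of $W$. By stationarity, $E|W_t|^\alpha=\mu_0>0$ does not depend on $t$ or $n$. Hence $\mu_n(d)\ge\mu_0$ for $d\ge2$.

**The Kronecker factor.** For a stationary process, let $S$ be the shift and $\mathcal I$ the invariant $\sigma$-field. Let $\mathcal K\supset\mathcal I$ be the $\sigma$-field generated by the eigenfunctions of $S$. The following standard facts do not require ergodicity [11].

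- Finite sums of bounded eigenfunctions form an algebra, which is dense in $L^q(\mathcal K)$ for $q<\infty$.
- For $F\in L^2$, the averages $n^{-1}\sum_{t\le n}e^{-i\omega t}F\circ S^t$ converge in $L^2$ to the projection of $F$ on the $e^{i\omega}$-eigenspace.
- Functions orthogonal to $L^2(\mathcal K)$ have atomless spectral measures.

### B. Detectors Built from $k$ Statistics

A *local form* of degree $d\ge1$ is a fixed finite linear combination of statistics

$$
\frac1n\sum_t b_t\,x_{t+s_1}\cdots x_{t+s_d}.\tag{4}
$$

Here $(b_t)$ is a real trigonometric polynomial, the $s_i$ are integers, and the sum runs over those $t$ for which all indices lie in $[1,n]$. We write $\widetilde T$ for the symmetric $d$-linear form with $\widetilde T(x,\dots,x)=T(x)$.

Fix local forms $T_1,\dots,T_k$ of degrees $d_1,\dots,d_k\le D$. Consider the detector that accepts $H_G$ on

$$
A_n=\{x:\ \|x\|_\infty\le\ln n,\ \ |T_a(x)-E_{G_n}T_a|\le n^{-2/5}\text{ for all }a\}.
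$$

Under $G_n$, each $T_a$ has variance $O(1/n)$. By Gaussian hypercontractivity, $G_n(A_n^c)$ is negligible.

To bound $P_n(A_n)$, we look for terms of (3) that move the $k$ statistics in independent ways. Put

$$
M=k2^D,\qquad \Lambda_d=\{0,\dots,M\}^{d-1},\qquad
H=\Big\{h\in\mathbb R^{\{0,\dots,M\}}:\sum_lh(l)=0\Big\}.
$$

The set $\Lambda_1$ is a single point. For a family $(f_j)_{j\in\Lambda_d}$ in $\mathbb R^n$, an index $i<d$ and $h\in H$, write $f[i,h]=\sum_jh(j_i)f_j$.

A *frame* with constant $C_0$ consists of families $(f^a_j)_{j\in\Lambda_{d_a}}$, $a=1,\dots,k$, with two properties. First, $\|f^a_j\|_{\max(d_a,6)}\le C_0$. Second, whenever $d_b=d_a=d$,

$$
\Big|\widetilde T_b\big(f^a[1,h_1],\dots,f^a[d-1,h_{d-1}],f_j^a\big)-\delta_{ab}\prod_{i<d}h_i(j_i)\Big|
\le\frac1{2k}\prod_{i<d}\|h_i\|_\infty\tag{5}
$$

for all $h_i\in H$ and $j\in\Lambda_d$. Let $N$ be the number of vectors in a frame. It does not depend on $n$.

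**Lemma 1.** *Let $s=(\ln n)^{-3/\alpha}/C_0$ and let the $g_j^a$ be IID standard normal. Uniformly over frames with constant $C_0$ and over $y\in\mathbb R^n$,*
$$
\Pr\Big(y+s\sum_{a,j}g_j^af_j^a\in A_n\Big)\le n^{-k/10+o(1)}.
$$

The proof is in Appendix C. The uniformity in $y$ allows us to ignore all other terms of (3).

**Lemma 2.** *Fix $c_0,C_0>0$. Suppose that for each $n$ in an infinite set there are a spectral vector of $X^n$ and scalars $\lambda_1,\dots,\lambda_N\in[0,C_0]$ with the following property. With probability at least $c_0$, $N$ independent copies of that vector, multiplied by these scalars, form a frame with constant $C_0$. Then $\rho_n\le n^{-k/10+o(1)}$ along that set.*

*Proof.* Divide the first $N\lceil\ln^2n\rceil$ terms of (3) into blocks of length $N$. Outside an event of negligible probability, some block gives a frame and all these terms have $\Gamma_j\le\ln^3n$.

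Condition on all $\Gamma_j$ and $W^{(j)}$, and take the first such block. Each coefficient $\Gamma_j^{-1/\alpha}g_j$ in it is a centered normal whose standard deviation is at least $s$ times the corresponding scalar. Split off an independent normal with exactly that smaller standard deviation. Then $X^n$ has the form in Lemma 1, with $y$ independent of the $g_j^a$. This bounds $P_n(A_n)$, and $G_n(A_n^c)$ is negligible. ∎

### C. The Structure of Slowly Detectable Processes

In this subsection we assume that $\rho_n$ is not negligible. Thus, for some $C_1$,

$$
\rho_n\ge n^{-C_1}\qquad\text{for all }n\text{ in an infinite set }\mathsf N.\tag{6}
$$

Fix an integer $k>10C_1$. The hypothesis of Lemma 2 cannot hold along any infinite subset of $\mathsf N$.

**Lemma 3.** *Under (6), there is a stationary process $W$ whose restriction to $[1,n]$ is a spectral vector of $X^n$ for every $n$. It satisfies $EW_0^2<\infty$, and $E[|W_0|^q\mid\mathcal I]<\infty$ almost surely for every $q$.*

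*Proof.* Fix $d\ge2$. Weight the law of a spectral vector by $\|W\|_d^\alpha/\mu_n(d)$, and let $f^{(d)}=W/\|W\|_d$ under the weighted law. Then

$$
\mu_n(d)^{1/\alpha}f^{(d)}\text{ is spectral},\qquad
\|f^{(d)}\|_d=1,\qquad E|f_t^{(d)}|^\alpha=\mu_0/\mu_n(d).\tag{7}
$$

We first show that $\mu_n(d)$ is bounded on $\mathsf N$ for each $d$. It increases with $d$. If the claim fails, there is a subsequence along which $\mu_n(d_a)\to\infty$ for $k$ distinct even integers $d_a\ge6$. Take $T_a(x)=n^{-1}\sum_tx_t^{d_a}$.

Let $f,f'$ be independent copies of $f^{(d)}$, with $d=d_a$. For $\eta>0$, Hölder's inequality and (7) give

$$
\|ff'\|_{d/2}\le\eta+\|f\mathbf 1_{\{|f'|>\eta\}}\|_d,\qquad
E\|f\mathbf 1_{\{|f'|>\eta\}}\|_d^d\le\frac{\mu_0}{\eta^{\alpha}\mu_n(d)}\to0.
$$

So for independent copies $f_j$, the value $\widetilde T_a(f_{j^1},\dots,f_{j^d})$ equals $1$ when all the indices agree, and tends to $0$ in probability otherwise. By multilinearity, (5) holds with probability tending to one.

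Use as spectral vector the equal mixture of the $k$ vectors $\mu_n(d_a)^{1/\alpha}f^{(d_a)}$. With probability $k^{-N}$, each of $N$ copies comes from its prescribed component. Lemma 2 applies with the bounded scalars $\mu_n(d_a)^{-1/\alpha}$, contradicting (6). This proves the claim.

For $n\in\mathsf N$, extend $\mu_n(2)^{1/\alpha}f^{(2)}$ by zero to $\mathbb Z$. Shift it by an independent uniform element of $[1,n]$, and call the result $W^{[n]}$. Its coordinates have second moments at most $\mu_n(2)^{2/\alpha}$. A subsequence therefore converges in law to a stationary process $W$ with $EW_0^2<\infty$.

For finitely supported $\theta$, stationarity of $X$ gives

$$
c_\alpha E|\theta\cdot W^{[n]}|^\alpha=-\ln Ee^{i\theta\cdot X}+O(1/n).
$$

Since $\alpha<2$, uniform integrability lets us pass to the limit, so the restrictions of $W$ are spectral. Finally, Birkhoff's theorem and Fatou's lemma give

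$$
E\big(E[|W_0|^q\mid\mathcal I]\big)^{\alpha/q}\le\sup_{n\in\mathsf N}\mu_n(q)<\infty.\qquad∎
$$

For $\mathbf s=(s_1,\dots,s_d)$, let $\kappa_{\mathbf s}$ be the joint cumulant of $W_{s_1},\dots,W_{s_d}$ conditional on $\mathcal K$. It is finite almost surely. Let $\mathcal C_d$ be the real linear span of these random variables for fixed $d$.

**Lemma 4.** *Under (6), $\sum_d\dim\mathcal C_d<\infty$, and $W$ is a Gaussian process conditionally on $\mathcal K$.*

*Proof.* Suppose that the sum is infinite. Choose $k$ cumulants, of orders at most $D$ say, such that those of equal order are linearly independent. We construct frames, in contradiction with (6).

*Step 1: Restriction.* Let $\Omega_0=\{E[|W_0|^{6D^2}\mid\mathcal I]\le C\}$. For large $C$, the chosen cumulants remain linearly independent on this invariant event. We work conditionally on $\Omega_0$, which does not change the conditional cumulants. All cumulants of order at most $D$ now satisfy $E[|\kappa|^{2D}\mid\mathcal I]\le C$, after enlarging $C$.

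*Step 2: Choice of statistics.* To the form (4) associate the random variable

$$
c_T=\lim_n\frac1n\sum_{t\le n}b_t\,\kappa_{\mathbf s}\circ S^t,
$$

with the limit taken in $L^2$, and extend linearly. Each $\kappa_{\mathbf s}\in L^2(\mathcal K)$ is the sum of its projections on eigenspaces. It therefore lies in the closed span of the $c_T$ of the same degree.

We can thus choose $T_1,\dots,T_k$ such that, in each degree, the $c_{T_a}$ are linearly independent. The support of their joint law then contains a basis. After a linear change of the forms in each degree, it contains the standard basis. So for every $\eta>0$, the event

$$
E_a=\{|c_{T_b}-\delta_{ab}|<\eta\text{ for all }b\text{ with }d_b=d_a\}
$$

has positive probability.

*Step 3: Making the cumulant sequences nearly deterministic.* Only finitely many cumulants $\kappa$ are indexed by subtuples of the tuples that occur in $T_1,\dots,T_k$. We shrink $E_a$, keeping its probability positive, so that for each such $\kappa$ there is a deterministic real trigonometric polynomial $p_\kappa$ with

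$$
\limsup_n\big\|(\kappa\circ S^t-p_\kappa(t))_{t\le n}\big\|_D<\eta\qquad\text{on }E_a.\tag{8}
$$

To do so, approximate $\kappa$ in $L^D$ by a real finite sum $F$ of bounded eigenfunctions. By Birkhoff's theorem, $\limsup_n\|((\kappa-F)\circ S^t)_{t\le n}\|_D<\eta/2$ outside an event of arbitrarily small probability. The sequence $t\mapsto F\circ S^t$ is a trigonometric polynomial with fixed frequencies and bounded random coefficients. Partition the range of these coefficients into small cells, and keep a cell that meets the remaining part of $E_a$ with positive probability.

*Step 4: The forms on independent copies.* Let $d=d_a$, and let $W^{(j)}$, $j\in\Lambda_d$, be independent copies of $W$. For $T$ as in (4), regard $T(\sum_jr_jW^{(j)})$ as a polynomial in $r$. Cumulants add over independent summands. By the moment–cumulant formula, the conditional expectation of this polynomial given the Kronecker factors of all the copies is

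$$
\frac1n\sum_tb_t\sum_{\Pi}\ \prod_{B\in\Pi}\Big(\sum_jr_j^{|B|}\,\kappa^{(j)}_{\mathbf s_B}\circ S^t\Big),\tag{9}
$$

where $\Pi$ ranges over the partitions of $\{1,\dots,d\}$.

The coefficients of the difference between the polynomial and (9) tend to zero in $L^2$. Indeed, each is a sum of averages, weighted by $b_t$, of shifts of a product of functions of the separate copies. In each product, at least one factor is orthogonal to $L^2(\mathcal K)$. The spectral measure of the product is the convolution of those of its factors, so it is atomless.

Now suppose that every $W^{(j)}$ lies in $E_a$. In (9), treat the one-block partition by Step 2. Treat the others by (8) and Hölder's inequality. For $d_b=d$ we obtain

$$
T_b\Big(\sum_jr_jW^{(j)}\Big)=\delta_{ab}\sum_jr_j^d+Q_n(r)+R_n(r).
$$

Here $Q_n$ is a linear combination of products of two or more power sums $\sum_jr_j^{e}$, of total degree $d$. The coefficients of $R_n$ are at most $C\eta+o_P(1)$, with $C$ independent of $\eta$.

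Evaluate the associated multilinear forms at the $d-1$ vectors $(h_i(j_i))_{j\in\Lambda_d}$ and one coordinate vector. The contribution of $Q_n$ vanishes. The reason is that a partition with two or more blocks has a block $B\subset\{1,\dots,d-1\}$, and

$$
\sum_{j\in\Lambda_d}\prod_{i\in B}h_i(j_i)=0
$$

because each $h_i$ sums to zero. Thus (5) holds for small $\eta$, with conditional probability tending to one. The norm bound for a frame follows from Birkhoff's theorem on $\Omega_0$.

Hence $N$ independent copies of $W$ form a frame with probability bounded away from zero. Lemma 2 contradicts (6), so $\sum_d\dim\mathcal C_d<\infty$.

*Step 5: Gaussianity.* All conditional cumulants above some order now vanish. For almost every conditional law, the moment series of any finite linear combination of coordinates is therefore the Taylor series of the exponential of a polynomial. This series is entire, so it gives the characteristic function. Marcinkiewicz's theorem [12] says that a characteristic function of this form has a polynomial of degree at most two. ∎

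### D. Finite-Dimensional Gaussian Mixtures

We no longer assume (6). We assume only that $X$ has a stationary, square-integrable spectral process $W$ which is conditionally Gaussian given $\mathcal K$, with $\mathcal C_1$ and $\mathcal C_2$ finite-dimensional. From now on, put

$$
k=\dim\mathcal C_1+\dim\mathcal C_2.
$$

Let the random vectors $U$ and $V$ list bases of $\mathcal C_1$ and $\mathcal C_2$. The conditional mean and covariance of $W$ are $m_U$ and $K_V$, where $u\mapsto m_u$ and $v\mapsto K_v$ are injective linear maps into sequences and symmetric kernels. Conditioning in (3) shows that $X$ is Gaussian with mean $m_u$ and covariance $K_v$, given that

$$
\Theta=\Big(\sum_j\Gamma_j^{-1/\alpha}g_jU^{(j)},\ \sum_j\Gamma_j^{-2/\alpha}g_j^2V^{(j)}\Big)\in\mathbb R^k
$$

equals $\theta=(u,v)$. Both series converge because $U\in L^2$ and $V\in L^1$. Their coordinates are stable of index $\alpha$ and $\alpha/2$, so $E|\Theta|^{\alpha/4}<\infty$.

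Write $P_{n,\theta}$ for the conditional law of $X^n$. A subscript $n$ on a sequence or kernel denotes restriction to $[1,n]$. Fix a norm $|\cdot|$ on the finite-dimensional space $\mathcal V$ spanned by the $K_v$ and the identity $I$.

**Lemma 5.** *The following hold.*

*(a) $\Theta$ has a smooth density $p$, and all derivatives of $p$ vanish at each zero of $p$.*

*(b) The sequences $t\mapsto m_u(t)$ and $t\mapsto K_v(t,t+l)$ are trigonometric polynomials whose frequencies lie in one finite set, independent of $u$, $v$ and $l$.*

*(c) For large $n$, uniformly in $u$ and in $B\in\mathcal V$,*
$$
c'n|u|^2\le|m_{u,n}|^2\le Cn|u|^2,\qquad
\|B_n\|_{\rm tr}\ge c'n|B|,\qquad \|B_n\|_{\rm op}\le o(n)|B|.
$$

*(d) Suppose that $K_{v_0}=I$ and $p(\theta_0)>0$, where $\theta_0=(0,v_0)$. Then $\|K_v\|_{\rm op}\le C|v|$, and the matrices $J_n$ defined by*
$$
n\,\theta^TJ_n\theta=|m_{u,n}|^2+\tfrac12\|K_{v,n}\|_F^2
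$$
*converge to a positive definite matrix $J$.*

*Proof.* (a) The vector $\Theta$ is infinitely divisible. The modulus of its characteristic function is $e^{-\psi}$, where

$$
\psi(u,v)=\int_0^\infty E\big[1-\cos(rg\,u\cdot U+r^2g^2\,v\cdot V)\big]\,\alpha r^{-\alpha-1}\,dr.
$$

The function $\psi$ is continuous, and $\psi(\lambda u,\lambda^2v)=\lambda^\alpha\psi(u,v)$ for $\lambda>0$. If $\psi(u,v)=0$, then $u\cdot U=v\cdot V=0$ almost surely, so $u=v=0$. Hence $\psi(\theta)\ge c'|\theta|^{\alpha/2}$ for $|\theta|\ge1$.

It follows that $\Theta$ and its convolution square root have densities $p$ and $p_*$ with bounded derivatives of all orders. We now use the convolution idea of Sharpe [13]. If $p(\theta)=0$, then $p_*(y)p_*(\theta-y)=0$ for all $y$. So $p_*(\theta-\cdot)$ and all its derivatives vanish on the open set $\{p_*>0\}$. Differentiating $p=p_**p_*$ proves (a).

(b) The shift acts on $\mathcal C_1$ and $\mathcal C_2$ as an invertible $L^1$ isometry. So $U\circ S=A_1U$ and $V\circ S=A_2V$, for matrices whose positive and negative powers are bounded. Such matrices are diagonalizable with eigenvalues of modulus one. By linear independence, $m_u(t)=m_{A_1^tu}(0)$ and $K_v(t,t+l)=K_{A_2^tv}(0,l)$. This gives (b).

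(c) Consider trigonometric polynomials with frequencies in a fixed finite set. Their supremum norm and their normalized $\ell^1$ and $\ell^2$ norms on long intervals are uniformly equivalent. This gives the first claim. For the second, finitely many diagonals determine $B\in\mathcal V$, and the $\ell^1$ norm of a diagonal is at most the trace norm.

For the third, $\bar K=EK_V$ is the covariance of $W-E[W\mid\mathcal K]$, whose spectral measure is atomless. Wiener's lemma gives $\|\bar K_n\|_F=o(n)$. For any event $F$ we have $0\preceq E[K_V\mathbf 1_F]\preceq\bar K$. These kernels span $\{K_v\}$, because the coordinates of $V$ are linearly independent. The claim follows.

(d) The covariance is positive semidefinite wherever $p>0$. Thus $I\pm K_v\succeq0$ for small $v$, which gives the operator bound.

Let $e_l$ be the mean value of $t\mapsto K_v(t,t+l)^2$. Then $\sum_le_l\le\|K_v\|_{\rm op}^2$, and $\sup_tK_v(t,t+l)^2\le Ce_l$ by (b). Dominated convergence gives $n^{-1}\|K_{v,n}\|_F^2\to\sum_le_l$, which is positive for $v\ne0$. Likewise, $n^{-1}|m_{u,n}|^2$ has a positive limit for $u\ne0$. ∎

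**Lemma 6.** *If there is no $\theta_0$ as in Lemma 5(d), then $\rho_n$ is negligible. Otherwise, put $r_n=\ln n/\sqrt n$ and*
$$
P_n^\circ=\int_{|\theta-\theta_0|\le r_n}P_{n,\theta}\,p(\theta)\,d\theta.
$$
*Then $\rho(G_n,P_n-P_n^\circ)$ is negligible.*

*Proof.* Add independent standard white noise under both hypotheses. This can only increase the overlap. Fix $\theta$ with $p(\theta)>0$, let $B=K_v-I$, and let $\lambda_i\ge-1$ be the eigenvalues of $B_n$. The affinity of $\mathcal N(0,2I)$ and $\mathcal N(m_{u,n},2I+B_n)$ is $e^{-\Delta}$, where

$$
\Delta=\frac18m_{u,n}^T\big(2I+\tfrac12B_n\big)^{-1}m_{u,n}
+\frac14\sum_i\ln\Big(1+\frac{\lambda_i^2}{16+8\lambda_i}\Big).
$$

We claim that $\Delta/\ln n\to\infty$ uniformly on

$$
\mathcal R_n=\{|B|\ge n^{-1/8}\}\cup\{|u|\ge n^{-1/32}\}.
$$

Suppose first that $|B|\ge n^{-1/8}$. By Lemma 5(c), $\sum_i|\lambda_i|\ge c'n|B|$ and $\max_i|\lambda_i|\le o(n)|B|$. There are two possibilities.

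- The eigenvalues above $\sqrt n$ carry at least half of the sum. Then their number tends to infinity, and each contributes at least $c'\ln n$ to $\Delta$.
- The other eigenvalues carry at least $c'n^{7/8}$. Those of modulus below $n^{-1/7}$ carry at most $n^{6/7}$. So at least $c'n^{3/8}$ eigenvalues have modulus at least $n^{-1/7}$, and $\Delta\ge c'n^{3/8-2/7}$.

If instead $|B|<n^{-1/8}$ and $|u|\ge n^{-1/32}$, the first term of $\Delta$ is at least $c'n^{15/16}/n^{7/8}$. This proves the claim.

When Lemma 5(d) applies, enlarge $\mathcal R_n$ to $\{|\theta-\theta_0|>r_n\}$. On the added part, $|\lambda_i|\le1$ for large $n$, and $\Delta\ge c'n|\theta-\theta_0|^2\ge c'\ln^2n$. The claim remains true.

To pass to the mixture, fix a large $A$. The parameters with $|\theta|>n^A$ have mass $O(n^{-A\alpha/4})$. Cover the rest of $\mathcal R_n$ by $O(n^{2Ak})$ cells of diameter $n^{-A}$. The noisy covariances dominate $I$. By Pinsker's inequality and Lemma 5(c), the noisy laws within one cell are at total variation distance $O(n^{2-A})$. Replace each cell by one of its points. Subadditivity bounds the overlap with the mixture over $\mathcal R_n$ by

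$$
O(n^{-A\alpha/4})+O(n^{2-A})+O(n^{2Ak})\sup_{\mathcal R_n}e^{-\Delta}.
$$

Since $A$ is arbitrary, this overlap is negligible. This proves the second assertion.

For the first, it remains to bound $\Pr(\Theta\notin\mathcal R_n)$. If $I\notin\{K_v\}$, this probability is zero for large $n$. If $K_{v_0}=I$ and $p(0,v_0)=0$, it is negligible by Lemma 5(a). ∎

Assume from now on that Lemma 5(d) applies. Write $\vartheta=\theta-\theta_0$, $m=m_{u,n}$ and $B=(K_v-I)_n$. Define the score $Y$ and its normalization $Z$ by

$$
\vartheta\cdot Y=m\cdot x+\tfrac12(x^TBx-\operatorname{tr}B),\qquad Z=(nJ_n)^{-1/2}Y.
$$

Put $\Psi(z)=\int_{\mathbb R^k}e^{w\cdot z-|w|^2/2}\,dw=(2\pi)^{k/2}e^{|z|^2/2}$.

**Lemma 7.** *Under $G_n$, $Z$ converges in law to a standard normal vector. For each $\eta>0$ and all $R\le\ln n$,*
$$
G_n(|Z|>R)\le C_\eta e^{-(1-\eta)R^2/2}.\tag{10}
$$
*If $R>0$ is fixed, or $R=\sqrt{b\ln n}$ with $b>0$ fixed, then*
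$$
E_{G_n}[\Psi(Z);|Z|\le R]\sim\mathrm{vol}_kR^k.\tag{11}
$$
*There are sets $\mathcal G_n$ for which $G_n(\mathcal G_n^c)$ and $(P_n-P_n^\circ)(\mathcal G_n)$ are negligible and, uniformly on $\mathcal G_n$,*
$$
\frac{dP_n^\circ}{dG_n}\sim\frac{p(\theta_0)}{\sqrt{\det J}}\,n^{-k/2}\,\Psi(Z).\tag{12}
$$

*Proof.* For $|\vartheta|=O(r_n)$ we have $\|B\|_{\rm op}=O(r_n)$ and $|m|=O(\ln n)$. Also $nr_n^3\to0$. The Gaussian integral gives

$$
\ln E_{G_n}e^{\vartheta\cdot Y}=-\tfrac12\operatorname{tr}B-\tfrac12\ln\det(I-B)+\tfrac12m^T(I-B)^{-1}m.
$$

Expanding to second order yields

$$
E_{G_n}e^{w\cdot Z}=e^{|w|^2/2+o(1)}\qquad\text{uniformly for }|w|\le2\ln n.\tag{13}
$$

This proves convergence in law, and hence (11) for fixed $R$. A Chernoff bound over a finite net of directions gives (10).

Let $R=\sqrt{b\ln n}$. On $|z|\le R$, the ball $|w|\le R+\sqrt R$ carries a fraction $1-o(1)$ of the integral defining $\Psi(z)$. Taking expectations and using (13) gives the upper bound in (11). For the lower bound, restrict that integral to $|w|\le R-\sqrt R$. Under the measure tilted by $e^{w\cdot Z}$, (13) shows that $Z-w$ is tight, uniformly in $w$. So $|Z|\le R$ has tilted probability $1-o(1)$, and (11) follows.

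The expressions $m^TBx$ and $x^TB^2x-\operatorname{tr}B^2$ are quadratic forms in $\vartheta$. Their coefficients are centered polynomials in $x$, of degree at most two and variance $O(n)$. Let $\mathcal G_n$ be the set where these coefficients have modulus at most $n^{3/4}$, $|x|^2\le2n$, and $|Z|\le(\ln n)^{2/3}$. Intersect it with a set supplied by Lemma 6. Both stated masses are then negligible.

On $\mathcal G_n$, expand $(I+B)^{-1}$ and $\ln\det(I+B)$ to second order. Uniformly for $|\vartheta|\le r_n$,

$$
\ln\frac{dP_{n,\theta}}{dG_n}
=\vartheta\cdot Y-\tfrac12|m|^2+\tfrac14\operatorname{tr}B^2-\tfrac12x^TB^2x-m^TBx+o(1)
=\vartheta\cdot Y-\tfrac n2\vartheta^TJ_n\vartheta+o(1).
$$

Integrate against $p$ and substitute $w=(nJ_n)^{1/2}\vartheta$. The new domain contains a ball of radius $c'\ln n$ about the origin, while $|Z|=o(\ln n)$. This gives (12). ∎

### E. Proof of Theorem 1

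If $\rho_n$ is negligible, Case 2 holds. Otherwise Lemmas 3 and 4 place us in the setting of Section IV-D. By Lemma 6, there is a $\theta_0$ as in Lemma 5(d).

Define $c$ by (2), and let $\mathcal A(R)=\mathcal G_n\cap\{|Z|\le R\}$. For the radii in (11), $\Psi(Z)$ is polynomially bounded on $|Z|\le R$, so intersecting with $\mathcal G_n$ has negligible effect. Therefore

$$
P_n(\mathcal A(R))\sim P_n^\circ(\mathcal A(R))\sim c\,R^kn^{-k/2}.\tag{14}
$$

*The Bayesian detection problem.* Put $R=\sqrt{b\ln n}$. For $b>k$, accept $H_G$ on $\mathcal A(R)$. By (10) the false alarm probability is $o(n^{-k/2})$, and (14) gives the miss probability.

For $b<k$, (12) shows that $dP_n^\circ/dG_n\to0$ uniformly on $\mathcal A(R)$. Every detector then has Bayesian error at least $\pi_SP_n^\circ(\mathcal A(R))$ for large $n$. Letting $b\to k$ from both sides proves the first formula in (1).

*The Neyman–Pearson formulation.* If $R^2>\chi_k^2(\varepsilon)$, then $\mathcal A(R)$ meets the false alarm constraint for large $n$. If $R^2<\chi_k^2(\varepsilon)$, every acceptance set $A$ that meets the constraint has $G_n(A\cap\mathcal G_n)\ge G_n(|Z|\le R)$ for large $n$. Since $\Psi$ increases with $|z|$,

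$$
E_{G_n}[\Psi(Z);A\cap\mathcal G_n]\ge E_{G_n}[\Psi(Z);|Z|\le R].
$$

Apply (11), (12) and (14), and let $R^2\to\chi_k^2(\varepsilon)$. This proves the second formula in (1).

*The remaining assertions.* In Case 1 we have $I\in\{K_v\}$. If $k=1$, the means must therefore vanish and every covariance must be a multiple of $I$. So $X$ is isotropic. Appendix B proves the converse and realizes every $k$.

Finally, in Case 1, Lemma 5(b) shows that $E[n^{-1}\sum_{t\le n}X_t^2\mid\Theta]$ is almost surely bounded in $n$. By Fatou's lemma, these averages have an almost surely finite lower limit. For an ergodic $X\ne0$ they tend to $EX_0^2=\infty$. Hence ergodic processes are in Case 2. ∎

### F. Proof of Theorem 2

We take $X_t=\sqrt{V_t}\,g_t$, where $V$ is a positive stable process built from a Riesz-type product. At each sample size, only the first few factors of the product will matter.

Put $\nu=\alpha/2$. Let $\zeta(\phi)$ be the multiple of $2+\cos\phi$ for which $\zeta^\nu$ has mean one on the circle. Let $\phi_1,\phi_2,\dots$ be IID with density $\zeta^\nu$ relative to the uniform law. For summable frequencies $\omega_i>0$, to be chosen later, set

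$$
F_t=\prod_{i\ge1}\frac{\zeta(\phi_i+t\omega_i)}{\zeta(\phi_i)},\qquad
V_t=\sum_j\Gamma_j^{-1/\nu}F_t^{(j)},
$$

where the $F^{(j)}$ are independent copies of $F$. Let $F^{[m]}$ and $V^{[m]}$ be defined using only the first $m$ factors. Since $|(\ln\zeta)'|\le1$, the product converges and

$$
\big|\ln(V_t/V_t^{[m]})\big|\le|t|\sum_{i>m}\omega_i.\tag{15}
$$

With $(g_t)$ independent white noise, the process $X_t=\sqrt{V_t}\,g_t$ satisfies

$$
-\ln Ee^{i\theta\cdot X}=\Gamma(1-\nu)\,2^{-\nu}\,E\Big(\sum_t\theta_t^2F_t\Big)^\nu.\tag{16}
$$

So $X$ is S$\alpha$S. With $F^{[m]}$ in place of $F$, the last expectation is the uniform average of $(\sum_t\theta_t^2\prod_{i\le m}\zeta(\phi_i+t\omega_i))^\nu$ over the torus. This average is unchanged by shifting $\theta$. Letting $m\to\infty$ shows that $X$ is stationary.

*A bound independent of the frequencies.* Write $V_t^{[m]}=R_m(t\omega_1,\dots,t\omega_m)$, where

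$$
R_m=\sum_j\Gamma_j^{-1/\nu}e_{\phi^{(j)}},\qquad
e_\phi(y)=\prod_{i\le m}\frac{\zeta(\phi_i+y_i)}{\zeta(\phi_i)}.
$$

The law of $R_m$ does not involve the frequencies. It lives in the $3^m$-dimensional space of trigonometric polynomials of degree at most one in each variable. We claim that, for some $c_m>0$,

$$
\Pr\big(\sup|R_m-1|\le1/n\big)\ge c_mn^{-3^m}\qquad(n\ge1).\tag{17}
$$

The functions $e_\phi$ with $\phi\in\{0,\pm2\pi/3\}^m$ form a basis of this space. The constant $1$ has strictly positive coordinates in that basis. Choose small disjoint neighborhoods of these $3^m$ phases. For any choice of one phase from each neighborhood and any sufficiently small $y$ in the space, the coordinates of $1-y$ lie in a fixed compact subset of $(0,\infty)^{3^m}$.

Choose $\delta>0$ below all coordinates of this compact set. Take it so small that the terms of amplitude $\Gamma_j^{-1/\nu}\le\delta$ sum to such a small $y$ with probability at least $1/2$. This is possible because their expected total amplitude is $O(\delta^{1-\nu})$.

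Independently, with positive probability, exactly $3^m$ amplitudes exceed $\delta$, one with phase in each neighborhood. Given these events, the phases and $y$, the large amplitudes are independent with densities proportional to $r^{-\nu-1}$ on $(\delta,\infty)$. Their joint density is bounded below near the point that makes $R_m=1$. This proves (17).

*Choice of frequencies.* Choose $n_1<n_2<\cdots$ such that $c_mn^{-3^m}\ge n^{1-w_n}$ for all $n\ge n_m$. Then choose the frequencies so that $2\pi,\omega_1,\omega_2,\dots$ are rationally independent and $\sum_{i>m}\omega_i\le n_{m+1}^{-2}$ for every $m\ge1$.

Let $n_m\le n<n_{m+1}$. By (15) and (17), with probability at least $n^{1-w_n}$ we have $\max_{1\le t\le n}|V_t-1|\le C/n$, with $C$ absolute. On this event, the conditional law of $X^n$ is within $O(n^{-1/2})$ of $G_n$ in total variation. Uniformly in $A$,

$$
P_n(A)\ge n^{1-w_n}\big(G_n(A)-o(1)\big).
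$$

Both lower bounds follow.

*Ergodicity.* Fix finitely supported $\theta,\theta'$. Put $a=\sum_s\theta_s^2F_s$ and $b_t=\sum_s\theta_s'^2F_{s+t}$. Then $a\le C$, $b_t\le CF_t$, and

$$
0\le a^\nu+b_t^\nu-(a+b_t)^\nu\le(ab_t)^{\nu/2}.
$$

For large $t$ the two supports are disjoint after shifting. By (16), $Ee^{i\theta\cdot X+i\theta'\cdot S^tX}$ then differs from $Ee^{i\theta\cdot X}Ee^{i\theta'\cdot X}$ by at most

$$
C\,EF_t^{\nu/2}=C\prod_{i\ge1}\varrho(t\omega_i),\qquad
\varrho(y)=\int\zeta(\phi+y)^{\nu/2}\zeta(\phi)^{\nu/2}\,\frac{d\phi}{2\pi}\le1.
$$

The mean of $\varrho$ is $\bar\varrho=(\int\zeta^{\nu/2}\,d\phi/2\pi)^2$. It is less than one because $\zeta$ is not constant. By equidistribution, the upper Cesàro limit of the product is at most $\bar\varrho^{\,m}$ for every $m$, and so it is zero. The exponentials $e^{i\theta\cdot X}$ span a dense subspace of $L^2$. Hence $X$ is weakly mixing, and in particular ergodic. ∎

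## V. Conclusion

For stationary S$\alpha$S alternatives to white noise, the results of [1] are the first member of a discrete family. Three points stand out.

1. The polynomial exponent is half the number of Gaussian parameters that the process randomizes. It can therefore be only $1/2,1,3/2,\dots$.
2. Dependence alone does not produce polynomial errors. No ergodic alternative in this class has them, however long its memory.
3. Ergodicity guarantees no particular rate beyond superpolynomial decay.

We have not treated skewed stable processes or a colored null. The examples of Theorem 2 are weakly mixing, and we do not know whether mixing forces a definite faster rate.

## Appendix A: The KL Divergence

We prove Corollary 1. The Bretagnolle–Huber inequality [14] states that $D(G_n\|P_n)\ge-\ln(2\rho_n)$. Since $\rho_n$ is comparable to $P_e(n)$, this gives the lower bound in both cases.

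In Case 1, the ball $|\theta-\theta_0|\le n^{-1/2}$ has mixing probability at least $c'n^{-k/2}$. By Lemma 5(d), $D(G_n\|P_{n,\theta})\le C$ on this ball. Keep only this part of the mixture and use convexity of relative entropy. This gives $D(G_n\|P_n)\le\frac k2\ln n+C$. The last assertion now follows from (1). ∎

## Appendix B: Examples

### A. Every Integer $k$

Let $A_0,\dots,A_{k-1}$ be IID positive $\alpha/2$-stable variables. Their density $f$ is positive on $(0,\infty)$. Put

$$
X_t=\sqrt{A_{t\bmod k}}\;g_t.
$$

A spectral process is a constant multiple of $g_t\mathbf 1\{t\equiv\tau\bmod k\}$, with $\tau$ an independent uniform residue. Its Kronecker factor is generated by $\tau$. Thus $\mathcal C_1=\{0\}$ and $\dim\mathcal C_2=k$.

Section IV-D applies with $\Theta=(A_0,\dots,A_{k-1})$ and $J=I/(2k)$. The proof of (1) then gives Case 1, with

$$
c=\mathrm{vol}_k\,(2k)^{k/2}f(1)^k.
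$$

For $k=1$ these are exactly the isotropic processes. For the Cauchy law of scale $\gamma$, with $\xi=\sqrt2/\gamma$, we get $c=2\sqrt{2/\pi}\,\xi^{-1}e^{-1/\xi^2}$. This agrees with Lemma 1 and Theorem 2 of [1]. It agrees with Theorem 1 there once the printed constant $C$ is replaced by its fourth power, as Lemma 1 of [1] requires.

### B. A Nonstationary Alternative

Fix $0<b<1$ and a set $E\subset\mathbb N$ with $|E\cap[1,n]|\sim n^b$. Put $X_t=\sqrt{A_0}\,g_t$ on $E$ and $X_t=\sqrt{A_1}\,g_t$ off $E$. This process is S$\alpha$S.

The overlap of product laws is at least the product of the overlaps. The isotropic case therefore gives $\rho_n\ge n^{-(1+b)/2}$ for large $n$.

Conversely, accept $H_G$ when the mean square of each of the two groups is within $\ln n/\sqrt{n'}$ of one, where $n'$ is the size of the group. The false alarm probability is negligible. Since $\ln A_i$ has a bounded density, the miss probability is $O(n^{-(1+b)/2}\ln^2n)$. Hence $P_e(n)=n^{-(1+b)/2+o(1)}$.

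## Appendix C: Proof of Lemma 1

Below, $L$ denotes factors bounded by a fixed power of $\ln n$, uniformly over frames and $y$. Put $\ell=n^{-1/5}$. For a local form of degree $d$ and $1\le e\le d$, Hölder's inequality gives

$$
|D^eT(z)[y_1,\dots,y_e]|\le C\|z\|_\infty^{d-e}\prod_{i\le e}\|y_i\|_e.\tag{18}
$$

*Step 1: Reduction to a small gradient.* Let $Fr=s\sum_{a,j}r_j^af_j^a$. The norm bound for frames gives $\|Fr\|_2\le C|r|$ and $\|Fr\|_\infty\le Cn^{1/6}|r|$.

Write $g=g'+\ell g''$, with $g'\sim\mathcal N(0,(1-\ell^2)I)$ and $g''$ standard normal and independent of $g'$. Put $x=y+Fg$ and $x'=y+Fg'$. Outside a negligible event, $|g''|\le\ln n$, and then $\|x-x'\|_\infty\le1$.

Let $\mathsf A$ be the Jacobian of $r\mapsto(T_a(y+Fr))_{a\le k}$ at $g'$. If $x\in A_n$ and $|g''|\le\ln n$, then $\|x'\|_\infty\le2\ln n$. Taylor's formula and (18) then give $|\mathsf Ag''-z|\le L\ell$, for a vector $z$ that depends only on $g'$.

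Let $\tau$ be an independent standard normal vector in $\mathbb R^k$. Conditionally on $g'$,

$$
\Pr(|\mathsf Ag''-z|\le L\ell)
\le2Ee^{-|\mathsf Ag''-z|^2/(2L^2\ell^2)}
=2Ee^{i\tau\cdot(\mathsf Ag''-z)/(L\ell)}
\le2E_\tau e^{-|\mathsf A^T\tau|^2/(2L^2\ell^2)}.
$$

Put $\Phi=\sum_a\tau_aT_a$. The coordinates of $\mathsf A^T\tau$ are $s\,D\Phi(x')[f_j^a]$. After enlarging $L$, we conclude that $\Pr(x\in A_n)$ is at most $2\Pr(x'\in\mathcal E_\tau)$ plus a negligible term, where

$$
\mathcal E_\tau=\{z:\ \|z\|_\infty\le2\ln n,\ \ |D\Phi(z)[f_j^a]|\le L\ell\text{ for all }a,j\}.
$$

The event $\|\tau\|_\infty<\ell^{1/2}$ has probability at most $\ell^{k/2}=n^{-k/10}$. It therefore suffices to fix $\tau$ with $\|\tau\|_\infty\ge\ell^{1/2}$ and prove that $\Pr(x'\in\mathcal E_\tau)\le L\ell^{k/2}$.

*Step 2: A large higher derivative.* Choose $a$ to maximize $|\tau_a|(\ln n)^{Dd_a}$, and write $d=d_a$ and $f=f^a$. Then $|\tau_a|\ge\ell^{1/2}/L$. Moreover, $|\tau_b|\le|\tau_a|$ if $d_b=d$, and $|\tau_b|\le|\tau_a|(\ln n)^{-D}$ if $d_b>d$.

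Given $h_1,\dots,h_{d-1}\in H$, choose $j\in\Lambda_d$ with $|h_i(j_i)|=\|h_i\|_\infty$ for every $i$. Consider

$$
\frac1{d!}D^d\Phi(z)\big[f[1,h_1],\dots,f[d-1,h_{d-1}],f_j\big],\qquad\|z\|_\infty\le2\ln n.\tag{19}
$$

Forms of degree below $d$ contribute nothing. By (18), those of degree above $d$ contribute $o(|\tau_a|)\prod_i\|h_i\|_\infty$. By (5), those of degree $d$ contribute $\tau_a\prod_ih_i(j_i)$, with an error of at most $\frac12|\tau_a|\prod_i\|h_i\|_\infty$. So for large $n$, (19) has constant sign on the cube $\|z\|_\infty\le2\ln n$, and its modulus is at least $\frac13|\tau_a|\prod_i\|h_i\|_\infty$.

If $d=1$, this makes $\mathcal E_\tau$ empty for large $n$. Assume from now on that $d\ge2$.

*Step 3: Decoupling.* Let $u_1,\dots,u_{d-1}$ be independent standard normal vectors in $H$. For a small constant $\kappa>0$, the vector $(\kappa\sum_iu_i(j_i))_{j\in\Lambda_d}$ has covariance at most $I/2$. We may therefore write, in law,

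$$
x'=x_0+\kappa s\sum_{i<d}f[i,u_i],
$$

with $x_0$ independent of the $u_i$.

Take two independent copies $u_i^0,u_i^1$ of each $u_i$, and form the $2^{d-1}$ corresponding points. Applying the Cauchy–Schwarz inequality $d-1$ times shows that all these points lie in $\mathcal E_\tau$ with probability at least $\Pr(x'\in\mathcal E_\tau)^{2^{d-1}}$.

On that event, put $h_i=u_i^1-u_i^0$ and choose $j$ as in Step 2. The alternating sum of $D\Phi(\cdot)[f_j]$ over the points has modulus at most $L\ell$. It also equals $d!\,(\kappa s)^{d-1}$ times the average of (19) over the parallelepiped that they span. This parallelepiped lies in the cube. Step 2 therefore forces

$$
\prod_{i<d}\|h_i\|_\infty\le L\ell^{1/2}.
$$

The $h_i$ are independent nondegenerate normal vectors in the $M$-dimensional space $H$, so $E\|h_i\|_\infty^{-(M-1)}<\infty$. Markov's inequality gives

$$
\Pr(x'\in\mathcal E_\tau)^{2^{d-1}}\le L\ell^{(M-1)/2}.
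$$

Since $M-1\ge k2^{d-1}$, we obtain $\Pr(x'\in\mathcal E_\tau)\le L\ell^{k/2}$, as required. ∎
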